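# ON THE CONVERGENCE OF RECURSIVELY COMPUTED DEGREES OF FREEDOM IN TOTAL VARIATION AND SEMIALGEBRAIC CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The degrees of freedom (DOF) of a total variation (TV) estimator are usually evaluated by differentiating the iterates of a solver. Known convergence proofs for such recursions need a local contraction, which TV solvers lack when the dual solution is not unique. We prove that the recursion is nevertheless correct. Consider least squares with a convex semialgebraic regularizer, assuming that a primal-dual solution exists. For almost every observation and every initialization, the recursive Jacobians of the fit converge to the true Jacobian, with square-summable errors. This holds, with fixed steps in the usual ranges, for primal-dual splitting and proximal gradient (any design), ADMM (when its linear system is invertible), and dual gradient projection (denoising). The proof combines Lipschitz stratifications with a second theorem: every orbit of a semialgebraic averaged map that has a fixed point is of finite length. Without semialgebraicity, the recursive DOF can fail to converge to the true DOF at every observation.

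***Index Terms***— Degrees of freedom, Stein's unbiased risk estimate, total variation, iterative differentiation, averaged operators, semialgebraic geometry.

## 1. INTRODUCTION

Suppose that we observe

$$y=Ax_0+b,\qquad A\in\mathbb R^{M\times N},\quad b\sim\mathcal N(0,\sigma^2I_M),\tag{1}$$

and estimate $x_0$ by

$$x^\star\in\arg\min_x\ \tfrac12|y-Ax|^2+f(x)+\lambda g(Dx).\tag{2}$$

Here $\lambda>0$, $D$ is a matrix, and $f,g$ are proper closed convex functions. Isotropic TV is the case where $f=0$, $D$ is the discrete gradient, and $g$ sums the Euclidean norms over the pixels. All minimizers have the same fit $\mu(y)=Ax^\star$. Stein's unbiased risk estimate [2] is

$$\mathrm{SURE}=\frac1M|y-\mu(y)|^2+\frac{2\sigma^2}{M}\widehat{\mathrm{df}}-\sigma^2,\qquad \widehat{\mathrm{df}}=\mathrm{Tr}\,\mu'(y).\tag{3}$$

Xue and Blu [1] give a closed form of $\widehat{\mathrm{df}}$ for TV, and Vaiter et al. [3] give one for partly smooth regularizers. These formulas require the exact minimizer and its exact support, and [1, Remark 4] warns that they do not apply to other estimates. In practice one runs a solver

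$$z_{k+1}=T(z_k,\theta),\qquad \mu_k=F(z_k,\theta),\tag{4}$$

with state $z_k$, current fit $\mu_k$ and parameter $\theta=y$, and propagates derivatives alongside it [4, 5, 6, 7]:

$$Z_{k+1}=T_zZ_k+T_\theta,\qquad J_k=F_zZ_k+F_\theta.\tag{5}$$

The partial Jacobians are taken at $(z_k,\theta)$. One then uses $\mathrm{Tr}\,J_k$ in (3). Since convergence of functions does not imply convergence of their derivatives, it is not clear that this computes the DOF studied in [1].

Convergence of (5) is known for smooth contractions [8], for nonsmooth iterations whose generalized Jacobians are all contractions [9], and for strongly convex-concave saddle problems [10]. For proximal gradient methods it is known under nondegeneracy and restricted injectivity [11, 12]. All these hypotheses force the fixed point to be unique. The analysis of Sinkhorn's algorithm in [13] first removes a one-dimensional invariance.

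TV is different. In a flat region where the dual constraints have slack, any small circulation can be added to the dual solution. Fixed points are then not isolated, and the solver may converge to one at which $T$ is not differentiable. We know of no earlier convergence theorem for (5) in this situation.

We prove one for semialgebraic $f$ and $g$, at almost every parameter, with no assumption of uniqueness, strict complementarity or linear convergence (Theorem 3.1 and Corollary 3.1). This class includes TV, the generalized and group lasso, the nuclear norm, and semidefinite constraints. The proof needs a new fact about the iterates themselves: they travel a finite distance (Theorem 2.1).

## 2. THE SOLVERS AND THEIR ORBITS

This section describes the solvers and states the two ingredients of the main theorem. Proofs are collected in Section 5.

### 2.1. Notations and definitions

We write $|\cdot|$ for the standard Euclidean or Frobenius norm, and $\|A\|$, $\|D\|$ for operator norms. Constants $C$ may change from line to line.

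A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is. We use the standard facts in [19]: quantifier elimination, semialgebraic choice, generic smoothness, Sard's theorem, Puiseux expansions and Łojasiewicz's inequality.

A *program* is a finite composition of locally Lipschitz semialgebraic maps. A *chain-rule Jacobian* of a program is obtained by applying the chain rule with any element of the Clarke Jacobian of each factor. For instance, at a pixel exactly on a threshold, either one-sided formula may be used.

We rely on two published results.

**(F1)** [14, 15] *The domain of a program has a finite partition into semialgebraic $C^1$ manifolds with the following property. The restriction of the program to each manifold is $C^1$, and every chain-rule Jacobian agrees on the tangent space with the differential of this restriction.*

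**(F2)** [17, 18] *Let $X$ be a compact semialgebraic set, with finitely many given semialgebraic subsets. Then $X$ has a finite partition into semialgebraic $C^2$ manifolds, called strata, such that each given subset is a union of strata. It can be chosen so that every vector tangent to a stratum at a point extends to a Lipschitz vector field on $X$ that is everywhere tangent to the strata.*

Statement (F2) is the existence of Lipschitz stratifications in the sense of Mostowski [16], together with their extension property for tangent Lipschitz fields given on a skeleton. To extend a single vector, first extend it with compact support in its own stratum, and by zero on the rest of that skeleton.

Let $\Theta\subset\mathbb R^d$ be open and semialgebraic. We call a program $(T,F)$ on $\mathbb R^n\times\Theta$ *dissipative* if two conditions hold for every $\theta$:

- The map $T(\cdot,\theta):\mathbb R^n\to\mathbb R^n$ has a fixed point.
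- There are an inner-product norm $\|\cdot\|$ and $c>0$, both allowed to depend on $\theta$, such that all chain-rule Jacobians at all points $(z,\theta)$ satisfy

$$\|T_zu\|^2+c\|u-T_zu\|^2+c|F_zu|^2\le\|u\|^2\qquad(u\in\mathbb R^n).\tag{6}$$

Fix $\theta$ and put $R=I-T$. By (F1), chain-rule Jacobians give the derivative along a segment at all but finitely many of its points. Integration and Jensen's inequality turn (6) into

$$\|Tz-Tz'\|^2+c\|Rz-Rz'\|^2+c|Fz-Fz'|^2\le\|z-z'\|^2.\tag{7}$$

A map $T$ satisfying (7) without the $F$ term is called *averaged*. By (7), $F$ has the same value at all fixed points. We denote this value by $\mu(\theta)$.

### 2.2. The standard solvers are dissipative

From now on $f$ and $g$ are also semialgebraic. The data $(y,\lambda,A,D)$ may be any $C^1$ semialgebraic function of $\theta\in\Theta$. For the DOF one takes $\theta=y$.

We assume that for each $\theta$ there is a Karush-Kuhn-Tucker (KKT) pair:
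$$0\in A^\top(Ax-y)+\partial f(x)+D^\top q,\qquad q\in\lambda\,\partial g(Dx).$$
For TV this always holds. The step sizes below are positive and fixed, and the stated conditions are required throughout $\Theta$.

*Primal-dual splitting* has state $z=(x,q)$:

$$\begin{aligned}x^+&=\mathrm{prox}_{\tau f}\big(x-\tau D^\top q-\tau A^\top(A\tilde x-y)\big),\\ q^+&=\mathrm{prox}_{\varsigma(\lambda g)^*}\big(q+\varsigma D(2x^+-x)\big).\end{aligned}\tag{8}$$

In the implicit version [20], $f=0$, $\tilde x=x^+$ and $\tau\varsigma\|D\|^2<1$. In the explicit version [21, 22], $\tilde x=x$ and $1/\tau-\varsigma\|D\|^2>\|A\|^2/2$. Omitting $g$, $D$ and $q$ from the explicit version gives the proximal gradient method.

*ADMM*, or split Bregman [23], applies when $f=0$ and $\ker A\cap\ker D=\{0\}$. With $w=\mathrm{prox}_{\lambda g/\beta}(z)$ and $u=z-w$, it reads

$$x^+=(A^\top A+\beta D^\top D)^{-1}\big(A^\top y+\beta D^\top(w-u)\big),\qquad z^+=Dx^++u.\tag{9}$$

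*Dual gradient projection* [24] applies when $A=I$, $f=0$ and $\tau\|D\|^2<2$. Its state is $z=q$:

$$x=y-D^\top q,\qquad q^+=\mathrm{prox}_{\tau(\lambda g)^*}(q+\tau Dx),\qquad x^+=y-D^\top q^+.\tag{10}$$

Each proximal map counts as one factor of the program.

**Lemma 2.1** *The schemes (8)–(10) are dissipative with $F=Ax^+$, and then $\mu=Ax^\star$. If $A$ is injective throughout $\Theta$, they are also dissipative with $F=x^+$, and then $\mu=x^\star$.*

### 2.3. Finite length of the orbits

**Theorem 2.1** *Let $T:\mathbb R^n\to\mathbb R^n$ be semialgebraic and averaged, with a fixed point. Every orbit $z_{k+1}=Tz_k$ converges to a fixed point $z_\infty$, and $\|z_k-z_\infty\|=O(k^{-a})$ for some $a>0$. For any such $a$,*
$$\|z_{k+1}-z_k\|=O(k^{-1-a'})\qquad\text{for all }0<a'<a.$$
*In particular, $\sum_k\|z_{k+1}-z_k\|<\infty$.*

**Remark 1**: Finite length is classical for semialgebraic descent methods [25], but primal-dual splitting and ADMM are not descent methods. For general averaged maps the steps are only $o(k^{-1/2})$ [26]. The existence of $a$ is known [27]. It gives steps $O(k^{-1/2-a})$, a bound that is summable only if $a>1/2$. The new point is the gain of a full power of $k$. No more can be gained, as the proximal point method for $z^{2m}$, $m\ge2$, shows. A related effect for exactly homogeneous operators is due to Bénilan and Crandall [28].

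### 2.4. An approximate solution of the derivative recursion

**Lemma 2.2** *Let $(T,F)$ be dissipative. There is a Lebesgue-null set $\mathcal E\subset\Theta$ such that the following holds for $\theta\notin\mathcal E$. The map $\mu$ is $C^1$ near $\theta$. Every $z_*\in\mathbb R^n$ has a neighborhood carrying a Lipschitz map $V$, with values in $\mathbb R^{n\times d}$, such that*

$$\begin{aligned}|T_zV(z)+T_\theta-V(z)|&\le C\,|T(z,\theta)-z|,\\ |F_zV(z)+F_\theta-\mu'(\theta)|&\le C\,|F(z,\theta)-\mu(\theta)|\end{aligned}\tag{11}$$

*for all $z$ in that neighborhood and all chain-rule Jacobians at $(z,\theta)$.*

**Remark 2**: The first error in (11) is bounded by the length of the step. A bound by the distance to the fixed points would not suffice, since that distance need not be summable along an orbit. The idea of treating a graph together with the zero section comes from the theory of bi-Lipschitz contact equivalence [29].

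## 3. MAIN RESULTS

### 3.1. Convergence of the recursive Jacobians

**Theorem 3.1** *Let $(T,F)$ be dissipative and let $\theta$ lie outside the null set $\mathcal E$ of Lemma 2.2. Take any $z_0$, any $Z_0$, and any choice of chain-rule Jacobians in (5). Then $(Z_k)$ is bounded, and*

$$\sum_{k\ge0}|J_k-\mu'(\theta)|^2<\infty.\tag{12}$$

*In particular, $J_k\to\mu'(\theta)$.*

**Corollary 3.1** *Under the assumptions of Section 2.2, solve (2) by one of (8)–(10), from any initialization.*

*(i) For almost every $\theta$, the recursive derivatives of the fit converge to the derivative of $Ax^\star$. If $A$ is injective throughout $\Theta$, those of the primal iterate converge to the derivative of $x^\star$.*

*(ii) Fix $\lambda,A,D$ and take $\theta=y\in\mathbb R^M$. Let $\mathrm{SURE}_k$ be (3) evaluated with $\mu_k$ and $\mathrm{Tr}\,J_k$. Under (1), with probability one,*
$$\sum_k\big(\mathrm{Tr}\,J_k-\widehat{\mathrm{df}}\big)^2+\sum_k\big(\mathrm{SURE}_k-\mathrm{SURE}\big)^2<\infty.$$

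**Remark 3**: The exceptional set does not depend on the initialization, so warm starts are allowed, even with an incorrect $Z_0$. Backpropagation through the unrolled solver evaluates the same matrices $J_k$. Part (i) therefore also covers the gradients used to learn $\lambda$ or $D$.

### 3.2. The case of isotropic TV

For a minimizer $x^\star$, let $\mathcal I$ be the set of pixels where $(Dx^\star)_i\ne0$, and let $\mathcal J$ be its complement. Let $D_{\mathcal I}$ and $D_{\mathcal J}$ contain the corresponding rows of $D$, and let the columns of $\Gamma$ be a basis of $\ker D_{\mathcal J}$. Finally, let $S$ be block diagonal, with blocks
$$\frac{I_2-n_in_i^\top}{|(Dx^\star)_i|},\qquad n_i=\frac{(Dx^\star)_i}{|(Dx^\star)_i|},\qquad i\in\mathcal I.$$

**Proposition 3.1** *Fix $A$ and $\lambda$, and solve the isotropic TV problem by any applicable scheme among (8)–(10). For almost every $y$, and every minimizer satisfying $\ker A\cap\ker D_{\mathcal J}=\{0\}$,*

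$$\lim_{k\to\infty}\mathrm{Tr}\,J_k=\mathrm{Tr}\Big[\big(\Gamma^\top(A^\top A+\lambda D_{\mathcal I}^\top SD_{\mathcal I})\Gamma\big)^{-1}\Gamma^\top A^\top A\Gamma\Big].\tag{13}$$

**Remark 4**: The right side is the known formula of [3] and [1, Eq. (7)], except that the off-diagonal entries of $S$ are printed in [1] without their minus sign. What is new is that the recursion converges to it. The proof does not require the solver to identify $\mathcal I$. The kernel condition is needed only to write the limit in this form.

## 4. A COUNTEREXAMPLE AND DISCUSSIONS

### 4.1. Convexity alone is not enough

Let $\chi$ be smooth, supported in $[3/4,5/4]$, and equal to $1$ near $1$. On $\mathbb R^2$ set
$$\psi(w)=\sum_{m\ge0}4^{-m}\chi(2^mw_2)\cos(2^mw_1),\qquad P(w)=\tfrac12w+\eta\nabla\psi(w).$$
The summands have disjoint supports and uniformly bounded Hessians. Hence $\nabla\psi$ is Lipschitz, and it vanishes on $\{w_2=0\}$. For small $\eta>0$, the map $P$ is the gradient of a convex function and is $3/4$-Lipschitz. By Moreau's theorem [30], $P=\mathrm{prox}_f$ for a proper closed convex $f$.

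Take $A=(1\ \ 0)$ and omit $g$. Proximal gradient with $\tau=1$ is the strict contraction $x\mapsto P(y,x_2)$. Its fixed point is $(y/2,0)$, so $\widehat{\mathrm{df}}=1/2$.

Start from $(0,1)$ with $Z_0=0$. The second coordinate of the $k$th iterate is $2^{-k}$, so $P$ is smooth wherever it is evaluated, and
$$\mu_k=\tfrac12y-\eta2^{-k}\sin(2^ky),\qquad J_k=\tfrac12-\eta\cos(2^ky).$$
Since $\cos2t=2\cos^2t-1$, at least one of any two consecutive cosines has modulus at least $1/2$. Thus $J_k\not\to\widehat{\mathrm{df}}$ for every $y$, although the iterates converge geometrically.

### 4.2. Scope of the results

The exponents and constants depend on the instance, so Theorem 2.1 does not conflict with worst-case bounds over classes of problems. Estimate (12) gives no explicit stopping rule. The Jacobian $Z_k$ of the full state, which includes the dual variables, is shown to be bounded, and we do not claim that it converges. Inertial and variable-step methods are not covered.

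## 5. PROOFS

### 5.1. Proof of Lemma 2.1

The map $(w,t)\mapsto\mathrm{prox}_{tg}(w)$ is semialgebraic and locally Lipschitz for $t>0$, and likewise for $f$. Moreau's identity gives the same for the conjugate maps. So the schemes are programs. Their fixed points correspond to KKT pairs, with $z=Dx+q/\beta$ in (9).

The Jacobian $P$ of a proximal map in its argument has $\|2P-I\|\le1$ in operator norm. This condition is closed and convex, so it passes to the corresponding block of any Clarke Jacobian. It is equivalent to

$$\langle v-Pv,Pv\rangle\ge0\quad\text{for all }v.\tag{14}$$

In the rest of this proof, letters denote linearized variables at fixed $\theta$. They obey (8)–(10) with $y=0$ and with each proximal map replaced by such a matrix $P$. We show that, for a suitable inner product $\langle\cdot,\cdot\rangle_*$ with norm $\|\cdot\|$, and some $\gamma\in[0,\sqrt2)$,

$$\langle z-z^+,z^+\rangle_*\ge\langle A\tilde x,Ax^+\rangle,\qquad|A(\tilde x-x^+)|\le\gamma\|z-z^+\|.\tag{15}$$

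For (8), take
$$\|z\|^2=|x|^2/\tau+|q|^2/\varsigma-2\langle Dx,q\rangle\ \ge\ (1/\tau-\varsigma\|D\|^2)|x|^2.$$
This form is positive definite. Apply (14) to both lines of (8), divide by $\tau$ and $\varsigma$ respectively, and add. This gives the first inequality in (15). The second holds with $\gamma=0$ in the implicit version, and with $\gamma^2=\|A\|^2/(1/\tau-\varsigma\|D\|^2)$ in the explicit version.

For (9), take $\|z\|^2=\beta|z|^2$, $\tilde x=x^+$ and $\gamma=0$. By (14), $\langle w,u\rangle\ge0$. The linear system gives $|Ax^+|^2=\beta\langle w-u-Dx^+,Dx^+\rangle$. Therefore
$$\beta\langle z-z^+,z^+\rangle=\beta\langle w-Dx^+,Dx^++u\rangle=\beta\langle w,u\rangle+|Ax^+|^2\ge|Ax^+|^2.$$

For (10), take $\|q\|^2=|q|^2/\tau$, $\tilde x=x$ and $\gamma^2=\tau\|D\|^2$. By (14),
$$\langle q-q^+,q^+\rangle/\tau\ge-\langle Dx,q^+\rangle=\langle x,x^+\rangle.$$

Now put $s=\|z-z^+\|$ and $t=|Ax^+|$. From (15),
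$$\|z\|^2-\|z^+\|^2=s^2+2\langle z-z^+,z^+\rangle_*\ge s^2+2t^2-2\gamma st\ge c(s^2+t^2)$$
for some $c>0$, because $\gamma^2<2$. This is (6). If $A$ is injective, then $|x^+|\le Ct$, which gives the last assertion. ■

### 5.2. Proof of Theorem 2.1

An orbit that is long compared with its diameter must contain a slow, almost undamped rotation. We first show that a semialgebraic monotone map cannot have arbitrarily slow rotations of this kind.

Let $R:\mathbb R^n\to\mathbb R^n$ be semialgebraic and monotone, meaning that
$$Q(z,z'):=\langle Rz-Rz',z-z'\rangle\ge0.$$
A *configuration* consists of:

- numbers $r,\varepsilon>0$;
- finitely many points $u_i$ with $|u_i|\le r$, whose images $v_i=Ru_i$ satisfy $|v_i|\le\varepsilon$;
- probability weights $p_i$, and complex numbers $c_i$ with $|c_i|\le p_i$ and $\sum_ic_i=0$.

To a configuration we attach
$$\alpha=\sum_ic_iu_i,\qquad\nu=\sum_ic_iv_i,\qquad\delta=\sum_{i,l}p_ip_lQ(u_i,u_l).$$
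A dot denotes the bilinear product on $\mathbb C^n$.

**Lemma 5.1** *There is no sequence of configurations with $\alpha,\nu\ne0$ and*

$$|\mathrm{Im}(\nu\cdot\bar\alpha)|\ge\tfrac12|\alpha||\nu|,\qquad\frac{|\nu|}{|\alpha|}\to0,\qquad\frac{\delta\varepsilon r}{|\alpha|^2|\nu|^2}\to0.\tag{16}$$

**Proof** Suppose there is one. Write $c_i=p_i\xi_i$ with $|\xi_i|\le1$. The quantities $\sum_ic_i$, $\alpha$, $\nu$ and $\delta$ depend only on the $p$-average of
$$\big(u_i,\ v_i,\ \langle u_i,v_i\rangle,\ \xi_i,\ \xi_iu_i,\ \xi_iv_i\big)\in\mathbb R^{6n+3}.$$
By Carathéodory's theorem, we may assume that every configuration has $6n+4$ points.

For $s\in(0,1)$, consider the configurations of this size with $\alpha,\nu\neq0$ that satisfy the first condition in (16) and have both ratios at most $s$. They form a semialgebraic family of nonempty sets. Choose one configuration for each $s$, semialgebraically.

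For small $s$, all real coordinates of $u_i$, $v_i$ and $c_i$ are convergent Puiseux series. Put $\partial=s\,d/ds$. Any such series $\phi$ satisfies, for small $s$,

$$|\phi(se^t)|+|\partial\phi(se^t)|+|\partial^2\phi(se^t)|\le C|\phi(s)|\qquad(|t|\le1).\tag{17}$$

Fix $i,l,s$ and let $H(t)=Q(u_i(se^t),u_l(s))$. Monotonicity gives $H\ge0$. By (17), $|H''|\le C\varepsilon r$ on $[-1,1]$. Also $Q_{il}:=H(0)\le4\varepsilon r$. Taylor's formula gives
$$t|H'(0)|\le Q_{il}+C\varepsilon rt^2\qquad(0<t\le1).$$
Take $t^2=Q_{il}/(4\varepsilon r)$, or let $t\to0$ if $Q_{il}=0$. It follows that
$$G_{il}:=H'(0)=\langle\partial v_i,u_i-u_l\rangle+\langle\partial u_i,v_i-v_l\rangle$$
satisfies $|G_{il}|\le C\sqrt{Q_{il}\,\varepsilon r}$.

Since $\sum_l\bar c_l=0$ and $\sum_i\partial c_i=0$, expanding both sides shows that

$$\partial\nu\cdot\bar\alpha+\partial\alpha\cdot\bar\nu=-\sum_{i,l}c_i\bar c_l\,G_{il}-\sum_{i,l}(\partial c_i)\,\bar c_l\,Q_{il}.\tag{18}$$

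By (17), $|\partial c_i|\le Cp_i$. Using the Cauchy-Schwarz inequality and $\delta\le4\varepsilon r$, we bound the modulus of the right side of (18) by $C\sqrt{\delta\varepsilon r}$. This is $o(|\alpha||\nu|)$ as $s\to0$.

Let $m_1$ and $m_2$ be the leading Puiseux exponents of $\alpha$ and $\nu$. Then
$$\partial\alpha=m_1\alpha+o(|\alpha|),\qquad\partial\nu=m_2\nu+o(|\nu|).$$
Moreover $m_2-m_1\ge1$, because $|\nu|\le s|\alpha|$. The imaginary part of the left side of (18) is therefore
$$(m_2-m_1)\,\mathrm{Im}(\nu\cdot\bar\alpha)+o(|\alpha||\nu|).$$
Its modulus is at least $(\tfrac12-o(1))|\alpha||\nu|$, a contradiction. ■

**Proof of Theorem 2.1**: After a linear change of variables, the norm is the standard one. Let $R=I-T$. Expanding $|Tz-Tz'|^2$ and using averagedness gives

$$|Rz-Rz'|^2\le2Q(z,z')\le(1+1/c)\big(|z-z'|^2-|Tz-Tz'|^2\big).\tag{19}$$

In particular, $R$ is monotone.

The distance from $z_k$ to each fixed point is nonincreasing. The steps $\varepsilon_k=|Rz_k|$ are nonincreasing and square-summable, so $\varepsilon_k=O(k^{-1/2})$. Every cluster point is thus a fixed point, and the orbit converges. We translate its limit to $0$.

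Monotonicity of the distances gives $|z_k|\le2\,\mathrm{dist}(z_k,\mathrm{Fix}\,T)$. By Łojasiewicz's inequality, this is at most a constant times a positive power of $\varepsilon_k$. Hence $|z_k|=O(k^{-a})$ for some $a>0$.

Fix any such $a$ and let $0<a'<a$. Suppose that $k^{1+a'}\varepsilon_k$ is unbounded. Put $\kappa=\min(a-a',1)/5$. We construct configurations satisfying (16).

*Step 1: a long stretch of the orbit.* Since $\varepsilon_k$ is nonincreasing, $k^{1+a'}\varepsilon_k$ is also unbounded along powers of two. Taking $2k$ at its record values, we obtain infinitely many $k$ with
$$\varepsilon_{2k}\ge2^{-1-a'}\varepsilon_k,\qquad\varepsilon_k\ge k^{-1-a'}.$$
All limits below are along these $k$. Put $\varepsilon=\varepsilon_k$ and $r=|z_k|$, so that

$$r/\varepsilon\le Ck^{1-5\kappa}.\tag{20}$$

*Step 2: a time with little dissipation.* Define
$$\delta(j,h)=\frac1{(2h)^2}\sum_{0\le i,l<2h}Q(z_{j+i},z_{j+l}).$$
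By (19), the sum over $j$ telescopes:
$$\sum_{j\ge k}Q(z_{j+i},z_{j+l})\le C|z_{k+i}-z_{k+l}|^2\le Ch^2\varepsilon^2.$$
Sum $\delta(j,h)/h^2$ over $k\le j\le2k$ and over the powers of two $h\le k$. The total is at most $C\varepsilon^2\log k$. So there is one $j\in[k,2k]$ with

$$\delta(j,h)\le Ch^2\varepsilon^2\,\frac{\log k}{k}\quad\text{for all powers of two }h\le k.\tag{21}$$

*Step 3: a scale at which the orbit bends.* Choose $h\in\{1,2,4,\dots\}$ to maximize $h^{\kappa-1}|z_{j+h}-z_j|$. The maximum exists because the orbit is bounded. Put $\rho=|z_{j+h}-z_j|$. Comparison with the scales $1$ and $2h$ gives

$$\rho\ge h^{1-\kappa}\varepsilon/C,\qquad|z_{j+2h}-z_j|\le2^{1-\kappa}\rho.\tag{22}$$

Since $\rho\le2r$, (20) and (22) imply $h\le Ck^{1-4\kappa}$. Thus (21) applies to $\delta:=\delta(j,h)$ for large $k$. Combining (20)–(22),

$$\frac{h\delta}{\rho^2}\le Ck^{-2\kappa}\log k\to0,\qquad\frac{\delta\varepsilon r}{(\rho^2/h)^2}\le Ch^{4\kappa}\frac{r\log k}{\varepsilon k}\le Ck^{-\kappa}\log k\to0.\tag{23}$$

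We claim that $h\to\infty$. Suppose $h$ stays bounded along a subsequence. Then (19) and (23) give $|Rz_{j+i}-Rz_{j+l}|=o(\rho)$ for all $0\le i,l<2h$. Hence $z_{j+2h}-z_j=2(z_{j+h}-z_j)+o(\rho)$, contrary to (22).

*Step 4: the limit curve.* For $i\ge j$ and every power of two $h'$, nonexpansiveness and the choice of $h$ give
$$|z_{i+h'}-z_i|\le|z_{j+h'}-z_j|\le\rho\,(h'/h)^{1-\kappa}.$$
By binary expansion, $|z_{i+l}-z_i|\le C\rho\,(l/h)^{1-\kappa}$ for all $l\ge1$.

Interpolate the values $(z_{j+i}-z_j)/\rho$ linearly between the times $i/h\in[0,2]$. The resulting curves are uniformly Hölder, so a subsequence converges uniformly to a continuous $\zeta:[0,2]\to\mathbb R^n$. We have $\zeta(0)=0$, $|\zeta(1)|=1$ and $|\zeta(2)|<2$. Hence $\zeta$ is not affine.

*Step 5: the limit curve contains a rotation.* Let $\Phi$ be the space of real functions in $C_c^\infty(0,2)$ with zero integral. For $\varphi\in\Phi+\mathrm i\Phi$, set $L\varphi=\frac12\int_0^2\varphi\zeta$.

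If $\sup|\varphi|\le1/2$, define a configuration by
$$u_i=z_{j+i},\qquad p_i=\frac1{2h},\qquad c_i=p_i\big(\varphi(i/h)-m\big),\qquad0\le i<2h.$$
Here $m$ is the mean of the numbers $\varphi(i/h)$, and $m\to0$. The parameters $r,\varepsilon,\delta$ of this configuration are those above. Since $v_i=z_{j+i}-z_{j+i+1}$, Riemann sums and summation by parts give

$$\alpha/\rho\to L\varphi,\qquad h\nu/\rho\to L\varphi'.\tag{24}$$

For real $\varphi$ we have $\alpha\cdot\nu=-\frac12\sum_{i,l}c_ic_lQ(u_i,u_l)$, so $|\alpha\cdot\nu|\le\delta/2$. By (23) and (24), $\langle L\varphi,L\varphi'\rangle=0$. Scaling and polarization give
$$\langle L\varphi',L\psi\rangle=-\langle L\varphi,L\psi'\rangle\qquad(\varphi,\psi\in\Phi).$$

Let $E=L\Phi\subset\mathbb R^n$. Since $\varphi'\in\Phi$, we have $L\varphi'\in E$. The last identity then shows that $L\varphi=0$ implies $L\varphi'=0$. So $\Omega(L\varphi)=L\varphi'$ defines a skew-symmetric operator on $E$. (This is the structure of the screw lines of [31].)

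If $\Omega=0$, then $\int\psi''\zeta=0$ for every $\psi\in C_c^\infty(0,2)$, which makes $\zeta$ affine. Hence $\Omega\ne0$, and $\Omega$ has an eigenvalue $\mathrm i\omega$ with $\omega$ real and nonzero. Choose a complex $\varphi$ with
$$\sup|\varphi|\le\tfrac12,\qquad L\varphi\ne0,\qquad L\varphi'=\mathrm i\omega L\varphi.$$
For its configurations, (24) gives
$$\frac{|\mathrm{Im}(\nu\cdot\bar\alpha)|}{|\alpha||\nu|}\to1,\qquad\frac{|\nu|}{|\alpha|}\sim\frac{|\omega|}h\to0,\qquad|\alpha||\nu|\sim|\omega|\,|L\varphi|^2\,\frac{\rho^2}h.$$
Together with (23), this is (16), which contradicts Lemma 5.1. ■

### 5.3. Proof of Lemma 2.2

The map $\mu$ is semialgebraic. It is therefore $C^1$ on an open semialgebraic set $\Theta'\subset\Theta$ of full measure.

Take closed boxes $B\subset\mathbb R^n$ and $B'\subset\Theta'$ with rational vertices. Take closed boxes $B''$ and $B'''$, centered at $0$, containing the values of $T-z$ and $F-\mu$ on $B\times B'$. Let
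$$X=B\times B'\times B''\times B''',$$
with coordinates $(z,\theta,v,w)$. Apply (F2) to $X$ and the following subsets:

- $X\cap\{v=0\}$ and $X\cap\{w=0\}$;
- for each manifold that (F1) provides for $(T,F)$, the graph of $(T-z,F-\mu)$ over its intersection with $B\times B'$.

On each stratum, the critical values of the projection onto $\theta$ form a null set, by the semialgebraic Sard theorem. Let $\mathcal E$ be the union of $\Theta\setminus\Theta'$ and all these sets, over the countably many pairs $B,B'$.

Fix $\theta\notin\mathcal E$ and $z_*$. Choose $B,B'$ containing $z_*,\theta$ in their interiors, and put
$$\pi(z)=\big(z,\ \theta,\ T(z,\theta)-z,\ F(z,\theta)-\mu(\theta)\big).$$
This map is Lipschitz on $B$. Since $\theta$ is a regular value, the stratum through $\pi(z_*)$ has $d$ tangent vectors at that point whose $\theta$-components form the standard basis of $\mathbb R^d$. Extend them by (F2). We obtain a Lipschitz matrix field $W=(W^z,W^\theta,W^v,W^w)$ on $X$, whose columns are tangent to the strata, with $W^\theta(\pi(z_*))=I$.

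Tangency forces $W^v=0$ on $\{v=0\}$ and $W^w=0$ on $\{w=0\}$. Setting $v$ or $w$ to zero keeps a point inside $X$. The Lipschitz property therefore gives

$$|W^v|\le C|v|,\qquad|W^w|\le C|w|.\tag{25}$$

Near $\pi(z_*)$, replace $W$ by $W(W^\theta)^{-1}$. This preserves tangency, the Lipschitz property and (25), and it makes $W^\theta=I$. Set $V(z)=W^z(\pi(z))$.

The stratum through $\pi(z)$ lies in one of the graphs above, so the columns of $W(\pi(z))$ are tangent to that graph. By (F1), every chain-rule Jacobian at $(z,\theta)$ satisfies
$$W^v(\pi(z))=T_zV(z)+T_\theta-V(z),\qquad W^w(\pi(z))=F_zV(z)+F_\theta-\mu'(\theta).$$
Now (25) is (11). ■

### 5.4. Proof of Theorem 3.1

By (7) and Theorem 2.1, the orbit converges to a fixed point $z_\infty$ and has finite length. Summing (7) with $z=z_k$ and $z'=z_\infty$ also gives

$$\sum_k|\mu_k-\mu(\theta)|^2<\infty.\tag{26}$$

Take $V$ from Lemma 2.2 at $z_*=z_\infty$. For large $k$, put $E_k=Z_k-V(z_k)$. Then
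$$E_{k+1}=T_zE_k+e_k,\qquad e_k=\big[T_zV(z_k)+T_\theta-V(z_k)\big]+\big[V(z_k)-V(z_{k+1})\big].$$
By (11) and the Lipschitz property of $V$, we have $|e_k|\le C|z_{k+1}-z_k|$. Hence $\sum_k|e_k|<\infty$.

Extend the norm in (6) to matrices by summing its squares over the columns. Then $\|E_{k+1}\|\le\|E_k\|+\|e_k\|$, so $(E_k)$ and $(Z_k)$ are bounded. Using (6) again,
$$c|F_zE_k|^2\le\|E_k\|^2-\|E_{k+1}-e_k\|^2\le\|E_k\|^2-\|E_{k+1}\|^2+C\|e_k\|.$$
Summing gives $\sum_k|F_zE_k|^2<\infty$. Finally, the second inequality in (11) yields
$$|J_k-\mu'(\theta)|\le|F_zE_k|+C|\mu_k-\mu(\theta)|.$$
With (26), this proves (12). ■

### 5.5. Proof of Corollary 3.1

Part (i) follows from Lemma 2.1 and Theorem 3.1. For (ii), the law of $y$ has a density, so $y\notin\mathcal E$ almost surely. For such $y$ the sequence $(\mu_k)$ is bounded, and
$$|\mathrm{Tr}\,J_k-\widehat{\mathrm{df}}|+|\mathrm{SURE}_k-\mathrm{SURE}|\le C\big(|J_k-\mu'(y)|+|\mu_k-\mu(y)|\big).$$
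Apply (12) and (26). ■

### 5.6. Proof of Proposition 3.1

By Corollary 3.1, the limit is $\mathrm{Tr}\,\mu'(y)$ for almost every $y$. For completeness we derive its closed form.

Consider the set of $y$ at which $\mu$ is differentiable and some minimizer satisfying the kernel condition makes the right side of (13) differ from $\mathrm{Tr}\,\mu'(y)$. This set is semialgebraic. If it is not null, it contains an open set on which such a minimizer can be chosen as a $C^1$ function of $y$, with constant $\mathcal I$.

On this open set, write $x^\star=\Gamma\xi$. Optimality within $\ker D_{\mathcal J}$ gives
$$\Gamma^\top\big(A^\top(A\Gamma\xi-y)+\lambda D_{\mathcal I}^\top(n_i)_{i\in\mathcal I}\big)=0.$$
Differentiating in $y$,
$$\Gamma^\top(A^\top A+\lambda D_{\mathcal I}^\top SD_{\mathcal I})\Gamma\,\xi'=\Gamma^\top A^\top.$$
The matrix on the left is positive definite by the kernel condition. Since $\mu'=A\Gamma\xi'$, its trace equals the right side of (13), a contradiction. ■

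## 6. CONCLUSIONS

For convex semialgebraic regularizers with a KKT pair, differentiating the fixed-step solvers (8)–(10) yields, in the limit, the exact DOF and SURE at almost every observation. For TV, this connects the closed form of [1, 3] with the quantity computed in practice. The proof bounds the perturbations of the derivative recursion by the steps of the solver, and shows that these steps are summable.

Two questions remain open here: whether the result extends to accelerated methods, and when the Jacobian of the full state converges.
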